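# The worst-case number of operator evaluations in undiscounted dynamic programming

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many evaluations of the dynamic programming operator are needed to find a nearly optimal stationary policy under the average return criterion. The problem is finite, the rewards lie in $[0,1]$, and nothing is assumed about chain structure or periodicity. Let $M$ bound the distance between the maximal $t$-step return and $t$ times the maximal average return. Let $K$ bound the expected number of decisions that lower the attainable average return, and let $D$ bound the expected time until no such decision can occur. With the factors $(n-1)/(n+1)$, the modified iterative method of Hordijk and Tijms yields at iteration $n\ge2$ a policy whose loss is at most a constant times $\min\{1,(M/n)(1+\min(K,D/n))\}$. In the worst case over problems of unrestricted size, this order cannot be improved with $n$ evaluations at arbitrary vectors. We prove this for randomized methods that see one maximizing action per state, and for deterministic methods that see the values of all actions.

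**1. Introduction.** A system moves in discrete time among the states $1,\ldots,S$. In state $i$ the controller selects an action $a$ from a finite set $A(i)$ and earns $r(i,a)\in[0,1]$. The system then jumps to state $j$ with probability $p_{ij}(a)$.

A stationary policy $f$, nonrandomized unless stated otherwise, has a reward vector $r(f)$ and a transition matrix $P(f)$. Its average return is $\phi(f)=P^*(f)r(f)$, where $P^*(f)$ is the Cesàro limit of the powers of $P(f)$. Put $g(i)=\max_f\phi(i,f)$, and call $\max_i\{g(i)-\phi(i,f)\}$ the *loss* of $f$. Inequalities between vectors are componentwise, and a number is identified with a constant vector. We write $\|x\|=\max_i|x(i)|$ and $\operatorname{sp}(x)=\max_i x(i)-\min_i x(i)$. Define

$$(Tx)(i)=\max_{a\in A(i)}\Big\{r(i,a)+\sum_j p_{ij}(a)x(j)\Big\}.\tag{1}$$

The standard iterative method computes $v_t=Tv_{t-1}$ from $v_0=0$. The modified method of Hordijk and Tijms [6], which extends a recursion of Bather [1], inserts factors $\alpha_n$ tending to 1. We use throughout

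$$y_n=T(\alpha_n y_{n-1}),\qquad \alpha_n=\frac{n-1}{n+1}\qquad\text{for }n=1,2,\ldots.\tag{2}$$

Let $\Gamma_n$ be the set of stationary policies that attain the maximum in (2) in every state.

Hordijk and Tijms proved that these policies are eventually optimal when $g(i)$ does not depend on $i$. They also conjectured that their method is generally faster than the standard one. This cannot hold problem by problem, since the standard method converges geometrically whenever it converges (Schweitzer and Federgruen [13]). We shall prove a worst-case statement instead. It needs no assumption on $g$, and it compares (2) with a much larger class of methods.

Three constants describe the difficulty of a problem. Brown [2] proved that $v_t-tg$ is bounded in $t$. It follows that

$$d(i,a)=g(i)-\sum_jp_{ij}(a)g(j)\ge0\qquad\text{for all }i\text{ and }a.$$

Following Zurek and Chen [16], call $a$ a *dropping* action if $d(i,a)>0$. For a stationary policy $f$, let $E(f)$ be the set of states from which $f$ almost surely never takes a dropping action. This set contains the recurrent states, because $P^*(f)(g-P(f)g)=0$. Let $K(f)$ be the expected total number of dropping actions taken under $f$, and let $D(f)$ be the expected time to enter $E(f)$, both maximized over the initial state. A problem is of *type* $(M,K,D)$ if

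$$\|v_t-tg\|\le M\ \text{ for all }t,\qquad K(f)\le K\ \text{ and }\ D(f)\le D\ \text{ for all }f.$$

Every problem has a type. If $g$ is constant, we may take $K=D=0$. We may always take $K=D=B$, where $B$ is the largest expected time that a stationary policy spends in transient states. Further, suppose that vectors $h$ and $g'$ satisfy

$$T(h+tg')=h+(t+1)g'\qquad\text{for all }t\ge0.\tag{3}$$

Since $T$ is monotone and commutes with the addition of constants, $\|v_t-tg'\|\le\operatorname{sp}(h)$. Hence $g'=g$, and we may take $M=\operatorname{sp}(h)$. Denote by $H$ the infimum of $\operatorname{sp}(h)$ over the solutions of (3).

The recursion (2) is an instance of Halpern's iteration [5], with the coefficients of Sabach and Shtern [12]. Lee and Ryu [8] showed that its residual $\|Tx-x-g\|$ and its loss are $O(H/n)$ when $g$ is constant. Their multichain bound also involves the reciprocal of the smallest positive $d(i,a)$. Zurek and Chen [16] designed a two-phase method with residual $O(H/n)$ and loss $O((1+K)H/n)$. They also gave bounds in terms of the optimal bias and $B$, to which we return in section 3.

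Lower bounds are due to Contreras and Cominetti [3], Goyal and Grand-Clément [4], and Lee and Ryu [8]. They concern residuals or values, and methods whose iterates are linear combinations of vectors already computed. Lee and Ryu leave open whether other methods can be faster. Zurek and Chen ask for a lower bound on the loss, and whether the best loss has the same order as the best residual.

The quantity that answers these questions is

$$\varepsilon_n=\min\Big\{1,\ \frac Mn\Big(1+\min\Big(K,\frac Dn\Big)\Big)\Big\}.\tag{4}$$

In sections 2 and 3 we show that, for $n\ge2$, every policy in $\Gamma_n$ has loss at most $2500\,\varepsilon_n$. In section 4 we consider methods that evaluate $T$ at $n$ arbitrary vectors. They may be randomized and see one maximizing action per state, or be deterministic and see the values of all actions. Each such method has loss at least $\varepsilon_n/252$, with probability at least $1/2$, on some problem of type $(M,K,D)$. The size of this problem grows with $n$. We have not tried to optimize the numerical constants.

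Consequently, for $0<\epsilon<\min(M,1/252)$, the worst-case number of evaluations that such methods need to find an $\epsilon$-optimal policy with probability above $1/2$ has the exact order

$$\frac M\epsilon+\min\Big(\frac{MK}\epsilon,\ \sqrt{\frac{MD}\epsilon}\,\Big).\tag{5}$$

The recursion (2) attains this order without using $M$, $K$ or $D$. For fixed $M$, the transient time enters through its square root, whereas the bounds in [16] are linear in it.

The standard method does not attain (4). Suppose that in state 1 we may stay with reward $1/4$ or move to state 2 with reward 0, and that state 2 returns to state 1 with reward 1. This problem has type $(1/2,0,0)$. Staying is a maximizing action at every odd iteration, and its loss is $1/4$.

**2. Behaviour of $\{y_n(i)\}$ in the multichain case.** In this section and the next, the problem is of type $(M,K,D)$. Put $c_0=s_0=0$ and

$$c_n=\frac{n(n+1)}2,\qquad \gamma_n=\frac{n+2}3,\qquad s_n=c_1+\cdots+c_n=c_n\gamma_n\qquad\text{for }n\ge1.$$

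Since $c_n\alpha_n=c_{n-1}$, the vectors $W_n=c_ny_n$ satisfy $W_0=0$ and

$$W_n(i)=\max_a\Big\{c_nr(i,a)+\sum_jp_{ij}(a)W_{n-1}(j)\Big\}.\tag{6}$$

Thus $W_n$ is the maximal return over $n$ steps when the successive rewards have weights $c_n,\ldots,c_1$. Recursions with such polynomial weights occur in van der Wal [14].

Fix $n$, an initial state $i$ and a policy for $n$ steps. Number the epochs backwards, so that $k$ decisions remain at epoch $k$. Let $a_k$ be the expected reward at epoch $k$, and let $g_k$ be the expected value of $g$ at the state then occupied. Since $d\ge0$, we have $g_1\le\cdots\le g_n=g(i)$. Conditioning on the history at epoch $m$ and using $v_t\le tg+M$ gives

$$\sum_{k=l}^m(a_k-g_m)\le M\qquad\text{for }1\le l\le m\le n.\tag{7}$$

Multiply (7) by $c_{j+1}$ for $l=j+1$ and by $c_l-c_{l-1}$ for $j+1<l\le m$. Adding the results, we obtain

$$\sum_{k=j+1}^mc_k(a_k-g_m)\le c_mM\qquad\text{for }0\le j<m\le n.\tag{8}$$

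LEMMA 1. *For all $n\ge1$, we have $-2M\le y_n-\gamma_ng\le M$.*

PROOF. The upper bound is (8) with $j=0$ and $m=n$. For the lower bound, take a policy that attains $v_n(i)$. Then $\sum_{k=1}^n(a_k-g(i))\ge-M$. By (7), $\sum_{k<l}(a_k-g(i))\le M$. Hence

$$\sum_{k=l}^n(a_k-g(i))\ge-2M\qquad\text{for }l=1,\ldots,n.$$

Multiplying by $l$ and summing over $l$ yields $W_n(i)-s_ng(i)\ge-2c_nM$. ∎

From now on, let the policy be one that uses a member of $\Gamma_k$ at each epoch $k$. Then $\sum_{k\le m}c_ka_k$ is the expected value of $W_m$ at epoch $m$. By Lemma 1,

$$\sum_{k=1}^mc_ka_k\ge s_mg_m-2c_mM\qquad\text{for }m=1,\ldots,n.\tag{9}$$

The next lemma says that this policy gives up little of $g$ until the horizon is near.

LEMMA 2. *For this policy, $g(i)-g_j\le96M/j$ for $j=1,\ldots,n$.*

PROOF. Let $j<m\le\min(2j,n)$. Apply (8) to the epochs $j+1,\ldots,m$ and to the epochs $1,\ldots,j$. This gives

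$$\sum_{k=1}^mc_ka_k\le(s_m-s_j)g_m+s_jg_j+2c_mM.$$

Comparison with (9) shows that

$$g_m-g_j\le\frac{4c_{2j}M}{s_j}=\frac{24(2j+1)M}{(j+1)(j+2)}\le\frac{48M}j.$$

Add these inequalities along the sequence $j,2j,4j,\ldots$, cut off at $n$. ∎

We can now estimate $u_n=y_n-\alpha_ny_{n-1}$. This vector equals $Tx-x$ for $x=\alpha_ny_{n-1}$.

THEOREM 1. *For all $n\ge1$,*

$$-\frac{200M}{n+1}\le u_n-g\le\frac{2M}{n+1}.$$

PROOF. Note that $c_nu_n=W_n-W_{n-1}$ and $W_n(i)=\sum_{k\le n}c_ka_k$. The first $n-1$ decisions of our policy may be used in the problem defining $W_{n-1}$, so $W_{n-1}(i)\ge\sum_{k\le n}c_{k-1}a_k$. By (7),

$$c_nu_n(i)\le\sum_{k=1}^nka_k=\sum_{l=1}^n\sum_{k=l}^na_k\le c_ng(i)+nM.$$

This is the upper bound.

The lower bound is clear for $u_1=v_1$. We prove it for $u_{n+1}$ with $n\ge1$. In the problem defining $W_{n+1}$, use the first $n-1$ decisions of our policy and then two optimal decisions. Lemma 1 gives $W_2\ge4g-6M$, and (7) gives $a_1\le g_1+M$. Therefore

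$$W_{n+1}(i)\ge\sum_{k=2}^nc_{k+1}a_k+4g_1-6M\ge\sum_{k=1}^nc_{k+1}a_k+g_1-9M.$$

Subtracting $W_n(i)$ and applying Lemma 2 to $g_1$, we find

$$c_{n+1}\{u_{n+1}(i)-g(i)\}\ge\sum_{k=1}^n(k+1)(a_k-g(i))-105M.\tag{10}$$

Put $Z_m=\sum_{k\le m}c_k(a_k-g(i))$. From (9), Lemma 2 and $s_m\le mc_m$ we get $Z_m\ge-98c_mM$. Also $Z_n\ge-2c_nM$. Since $k+1=2c_k/k$, summation by parts gives

$$\sum_{k=1}^n(k+1)(a_k-g(i))=\frac2nZ_n+\sum_{m=1}^{n-1}\frac{Z_m}{c_m}\ge-(100n-96)M.$$

The right-hand side of (10) is thus at least $-100(n+1)M$. Division by $c_{n+1}$ finishes the proof. ∎

In particular, the bounds $L_n=\min_iu_n(i)$ and $U_n=\max_iu_n(i)$ of [6] are within $200M/(n+1)$ of $\min_ig(i)$ and $\max_ig(i)$, respectively.

**3. Bounds on the loss of the policies.** When $g$ is not constant, a small residual does not imply a small loss, since a stationary policy may take dropping actions many times. Zurek and Chen [16] split the loss into a residual and a sum of drops, and bound each drop by $O(H/n)$. We use the same splitting. The new point is that, apart from a telescoping term, each drop is $O(M/n^2)$.

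THEOREM 2. *For $n\ge2$ and $f\in\Gamma_n$,*

$$g-\phi(f)\le2500\,\frac Mn\Big(1+\min\Big(K(f),\frac{D(f)}n\Big)\Big).$$

*In particular, the loss of $f$ is at most $2500\,\varepsilon_n$.*

PROOF. Write $P=P(f)$, $P^*=P^*(f)$, $r=r(f)$ and $d=g-Pg\ge0$. With $x=\alpha_ny_{n-1}$ we have

$$r+Px-x=u_n.\tag{11}$$

Hence $\phi(f)=P^*u_n$. The sequence $P^tg$ decreases to $P^*g$, so Theorem 1 gives

$$g-\phi(f)=(g-P^*g)+P^*(g-u_n)\le\sum_{t=0}^\infty P^td+\frac{200M}n.\tag{12}$$

By Lemma 1, $x=\frac{n-1}3g+z$ with $-2M\le z\le M$. From (11) and Theorem 1,

$$r-g+Pz-z-\frac{n-1}3\,d\ge-\frac{200M}n.\tag{13}$$

The standard method supplies an opposite inequality with a smaller coefficient of $d$. Let $k=\lceil n/3\rceil$. Then

$$\bar v=\frac1k\sum_{t=0}^{k-1}v_t=\frac{k-1}2\,g+\bar z,\qquad\text{where }\|\bar z\|\le M.$$

Averaging $r+Pv_{t-1}\le v_t$ over $t=1,\ldots,k$ gives $r+P\bar v-\bar v\le v_k/k$. Thus

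$$r-g+P\bar z-\bar z-\frac{k-1}2\,d\le\frac{3M}n.\tag{14}$$

Put $\psi=z-\bar z$, so that $\operatorname{sp}(\psi)\le5M$. We have $\frac{n-1}3-\frac{k-1}2\ge\frac{n-1}6\ge\frac n{12}$. Subtracting (14) from (13) therefore yields

$$d\le\frac{12}n(P\psi-\psi)+\frac{2436M}{n^2}.\tag{15}$$

Let $X_0,X_1,\ldots$ be the Markov chain under $f$, and let $\tau$ be its entrance time into $E(f)$. Then $d(X_t)=0$ for $t\ge\tau$. Since $\tau$ has finite mean,

$$\mathbf E\sum_{t<\tau}(P\psi-\psi)(X_t)=\mathbf E\{\psi(X_\tau)-\psi(X_0)\}\le5M.$$

Summing (15) up to time $\tau$, we obtain

$$\sum_{t=0}^\infty P^td\le\frac{60M}n+\frac{2436\,MD(f)}{n^2}.$$

Inequality (15) also gives $d\le1278M/n$, so the same sum is at most $1278\,MK(f)/n$. Inserting the smaller bound in (12) proves the first assertion. The second follows because no loss exceeds 1. ∎

REMARK. Let $h_0$ be the bias of a Blackwell optimal policy, and put $H_0=\operatorname{sp}(h_0)$. One may always take

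$$M=H_0+\min\{D,(1+H_0)K\}.\tag{16}$$

To see this, recall that the maximum of $r(i,a)+\sum_jp_{ij}(a)h_0(j)$ over the nondropping actions equals $g(i)+h_0(i)$ (Puterman [11]; see also [16, section 1.1]). Using actions that attain it gives $v_t-tg\ge-H_0$.

For the other direction, consider the problem with rewards $r-g$, a discount factor $\beta<1$ and an option to stop. It has an optimal rule consisting of a stationary policy $f$ and a stopping set. Regard discounting as random stopping. Each reward is at most the corresponding value of $h_0-P(f)h_0$, plus $1+H_0$ if the action is dropping. So the return is at most $H_0+(1+H_0)K$. Bounding instead each reward before entrance into $E(f)$ by 1 gives $H_0+D$. On letting $\beta\to1$, both bounds pass to the expected $t$-step sum of $r-g$ under any policy. Since the expected value of $g$ never increases, they bound $v_t-tg$.

Theorem 2 and (16) give a loss of at most $5000(H_0+D)/n$, the case $n\le D$ being trivial. This improves the order $(H_0+B+1)(\log n)/n$ obtained in [16, Proposition 1.1] from the results of [15].

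**4. Lower bounds for general iterative methods.** A *method with $n$ evaluations* is given the states, the ordered action sets and the numbers $M,K,D$. It submits vectors $x_1,\ldots,x_n$ one after another, each depending in any measurable way on the earlier answers. It then returns a stationary policy, which may be randomized. All other computation is free. We consider two kinds of methods.

(A) The method may be randomized. The answer to $x$ consists of $Tx$ and, for each state, the first maximizing action in (1), together with its reward and transition probabilities.

(B) The method is deterministic and knows the rewards. The answer to $x$ consists of the numbers $\sum_jp_{ij}(a)x(j)$ for all $i$ and $a$.

The recursion (2) belongs to both kinds. A method of kind A may also solve the linear equations of any policy made up of actions it has been shown, as in Howard's policy iteration [7].

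We construct problems in which the consequences of a decision cannot be discovered in $n$ evaluations. A *fork* consists of an entrance state and layers $\Lambda_n,\ldots,\Lambda_0$, each a copy of $\{1,\ldots,w\}$. From the entrance, the system visits the layers in this order. It then moves to one of two states outside the fork, the *good exit* and the *bad exit*. The passage takes $\ell=n+2$ steps. All actions in a fork have the same reward, and a fork can be entered only at its entrance.

Let $\pi(i)$ be the maximal probability of leaving by the good exit from state $i$, with $\pi=1$ at the good exit and $\pi=0$ at the bad one. We require that

(i) $\pi=1$ at the entrance;

(ii) along any passage, at most one action is taken for which $\sum_jp_{ij}(a)\pi(j)<\pi(i)$.

The proof of the next lemma adapts two devices from convex optimization: the randomly hidden chain of Nemirovski [9] and the resisting oracle of Nemirovsky and Yudin [10].

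LEMMA 3. *Let a problem be specified except for the layers, actions and transitions of $F$ disjoint forks. Let a method of kind A or B with $n\ge1$ evaluations be given. Then the forks can be completed so that, with probability at least $1/2$, the returned policy has the following property: from the entrance of each fork it reaches the bad exit with probability at least $1/4$. For kind A the transitions in the forks are deterministic. For kind B no state of a fork has more than two actions.*

PROOF. (A) Take $w=2F(n^2+1)+1$. In each layer $\Lambda_l$ of each fork, mark a state $j_l$ drawn uniformly from $\{2,\ldots,w\}$. All draws are independent.

The entrance and the states of $\Lambda_n,\ldots,\Lambda_1$ have actions $1,\ldots,w$. Action $a$ leads to state $a$ of the next layer, with one exception: in an unmarked state of $\Lambda_l$, action $j_{l-1}$ leads to state 1. The states of $\Lambda_0$ have one action, which leads from $j_0$ to the good exit and from the other states to the bad exit. Thus $\pi=1$ at the entrance and at the marked states, and $\pi=0$ at the other states of the fork. This gives (i) and (ii).

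For a vector $x$ and $l\ge1$, let $a^*$ be the first state of $\Lambda_{l-1}$ at which $x$ attains its maximum over that layer. The *plain answer* on $\Lambda_l$ is the answer that would be given if the exception were absent. It reports action $a^*$ in every state. It is the true answer unless $a^*=j_{l-1}$, because the exceptional action duplicates action 1 and so is never the first maximizer.

Consider an auxiliary run in which $x_t$ receives the plain answer on the layers $\Lambda_l$ with $l\ge t$, and the true answer elsewhere. This answer involves only the marks $j_0,\ldots,j_{t-1}$ of the forks. Hence, in this run, $x_t$ is independent of all marks with index at least $t-1$. For each fork and each pair $1\le t\le l\le n$, the plain answer on $\Lambda_l$ is therefore false with probability at most $1/(w-1)$.

The policy returned in the auxiliary run is independent of the marks $j_n$. At a given entrance it assigns probability above $1/2$ to at most one action. This action equals $j_n$ with probability at most $1/(w-1)$.

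All these events together have probability at most $F(n^2+1)/(w-1)=1/2$. If none occurs, the auxiliary run coincides with the true run, and the policy reaches each bad exit with probability at least $1/2$. By averaging, some fixed choice of the marks has the required property.

(B) Take $w=2(n+1)^2$, and let $\mu$ denote the uniform distribution on a layer. In each fork we shall choose distributions $q_l$ on $\Lambda_l$, with supports $Q_l$ of at most $n+1$ points.

The states in the layers have one action. For $l\ge1$, the states of $Q_l$ move according to $q_{l-1}$, and the other states of $\Lambda_l$ move according to $\mu$. The states of $Q_0$ lead to the good exit, and the other states of $\Lambda_0$ lead to the bad exit. The entrance has two actions, with distributions $q_n$ and $\mu$. Again (i) and (ii) hold.

We choose the $q_l$ while the method runs. For $l<n$, choose $q_l$ after $x_{l+1}$ has been submitted and before it is answered. Choose $q_n$ at the end. We require that, on $\Lambda_l$,

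$$q_l\cdot x_t=\mu\cdot x_t\qquad\text{for }t\le\min(l+1,n).\tag{17}$$

There are at most $n$ such equations. By Carathéodory's theorem, some distribution on at most $n+1$ points satisfies them.

When $x_t$ has to be answered, the transitions from the layers $\Lambda_l$ with $l<t$ are already fixed. On the other layers and at the entrance, answer as if every transition followed $\mu$. By (17), this answer is true for the problem finally obtained. Since the method is deterministic, it behaves in the same way when run on that problem.

Once the policy has been returned, attach $\mu$ at each entrance to an action that the policy uses with probability at least $1/2$, and attach $q_n$ to the other action. After the former action, the probability of meeting some $Q_l$ is at most $(n+1)^2/w=1/2$. So the bad exit is reached with probability at least $1/4$. ∎

THEOREM 3. *Let $n\ge1$, $M>0$ and $K,D\ge0$. For every method of kind A or B with $n$ evaluations there is a problem of type $(M,K,D)$ on which, with probability at least $1/2$, the returned policy has loss at least $\varepsilon_n/252$. This problem has a solution of (3) with $\operatorname{sp}(h)\le M$. It has deterministic transitions for kind A, and at most two actions per state for kind B.*

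PROOF. A *stage* with parameters $\rho$ and $\eta$ consists of a fork with reward $\rho$ and two lines of $\ell$ states each, traversed without choice. The good line starts at the good exit and pays $\rho+2\eta$ per step. The bad line starts at the bad exit and pays $\rho$ per step. Put $\pi=1$ on the good line and $\pi=0$ on the bad line. Each state $i$ of the stage has a position $s(i)\in\{0,\ldots,2\ell-1\}$, which is 0 at the entrance and increases by 1 at each step.

Let $m=\min(K,D/n)$, and note that $\ell\le3n$. In both cases below, the forks are completed by Lemma 3, and we consider a returned policy with the property stated there.

*Case 1: $m<6$.* Take one stage with $\rho=0$ and $\eta=\min\{1/2,M/(3\ell)\}$. Let both lines lead back to the entrance. Then every stationary policy has a single recurrent class, and $g=\eta$. So no action is dropping. Define

$$h(i)=2\eta\,\pi(i)\min\{\ell,2\ell-s(i)\}-\eta\,(2\ell-s(i)).$$

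This is the maximal expected sum of $r-\eta$ until the next arrival at the entrance, where $h$ vanishes. Hence $Th=h+\eta$, and (3) holds with $\operatorname{sp}(h)\le3\ell\eta\le M$.

The returned policy has average return at most $3\eta/4$. Its loss is at least

$$\frac\eta4\ge\frac14\min\Big\{\frac12,\frac M{9n}\Big\}\ge\frac{\varepsilon_n}{252}.\tag{18}$$

*Case 2: $m\ge6$.* Put $J=\lfloor m/6\rfloor$ and $\eta=\min\{1/(2J),M/\ell\}$. For $0\le k\le c<J$, take a stage $(c,k)$ with parameters $\rho_k=(J-1-k)\eta$ and $\eta$. Its good line leads to the entrance of $(c+1,k)$, and its bad line to the entrance of $(c+1,k+1)$. Here $(J,k)$ denotes an absorbing state with reward $(J-k)\eta$. All rewards lie between 0 and $(J+1)\eta\le1$.

On stage $(c,k)$ define

$$g'(i)=\rho_k+\eta\,\pi(i),\qquad h(i)=\eta\,\pi(i)\min\{s(i),2\ell-s(i)\}.$$

At an absorbing state, let $g'$ be the reward and let $h=0$.

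Consider an action in a state $i$ of a fork, and let $\pi'\le\pi(i)$ be the expected next value of $\pi$. The expected next value of $g'$ is $\rho_k+\eta\pi'\le g'(i)$. The reward plus the expected next value of $h$ is

$$\rho_k+\eta(s(i)+1)\pi'\le g'(i)+h(i).$$

Some action has $\pi'=\pi(i)$ and gives equality in both relations. In a state of a line, $g'$ is preserved by the next transition, including the one that leaves the stage. There the reward plus the next value of $h$ is

$$\rho_k+2\eta\pi(i)+\eta\pi(i)(2\ell-s(i)-1)=g'(i)+h(i).$$

Thus (3) holds, $g=g'$, and $\operatorname{sp}(h)\le\ell\eta\le M$.

By (ii), at most one dropping action is taken per stage, so $K(f)\le J\le K$ for all $f$. Absorption occurs within $2\ell J\le6nJ\le D$ steps. The problem is therefore of type $(M,K,D)$.

Start at the entrance of $(0,0)$, where $g=J\eta$. The returned policy takes at least $J/4$ bad exits in expectation, and each lowers the final reward by $\eta$. Since $1+m\le13J$, its loss is at least

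$$\frac{J\eta}4\ge\frac14\min\Big\{\frac12,\frac{(1+m)M}{39n}\Big\}\ge\frac{\varepsilon_n}{252}.\qquad∎$$

Theorems 2 and 3 give (5). They also show that the order (4) is unchanged if the problems are classified by $H$ in place of $M$.

In the multichain case, finding a good policy is thus harder than finding a small residual. By Theorem 1, the residual can always be made $O(M/n)$. By Theorem 3, with $K$ and $D$ large, no bound on the loss that depends only on $M$ and $n$ can tend to zero for these methods.

REMARK. The order $M/n$ of the residual cannot be improved either. Suppose that a method of kind A or B returns a vector $x$ after $n-1$ evaluations. One more evaluation yields a maximizing policy for $x$, whose loss is at most $\operatorname{sp}(Tx-x)$ by the bounds in [6, section 3]. By (18), there is a unichain problem with $H\le M$ on which

$$\operatorname{sp}(Tx-x)\ge\frac1{36}\min\{1,M/n\}$$

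with probability at least $1/2$. For these methods, this removes the span condition from the lower bound of Lee and Ryu [8].

Lemma 3 also applies to the discounted problem. There the standard method cannot be improved by more than two iterations and a factor 4.

THEOREM 4. *Let $0<\beta<1$ and $n\ge1$, and measure the loss by the total $\beta$-discounted return.*

*(a) Let $V_0=0$ and $V_k=T(\beta V_{k-1})$. Every policy attaining the maximum at iteration $n$ has loss at most $\beta^n/(1-\beta)$.*

*(b) For every method of kind A or B with $n$ evaluations there is a problem on which, with probability at least $1/2$, the loss is at least $\beta^{n+2}/(4(1-\beta))$.*

PROOF. Part (a) is classical. The rewards are nonnegative, so a maximizing policy $f$ satisfies $r(f)+\beta P(f)V_{n-1}=V_n\ge V_{n-1}$. Iteration shows that its discounted return is at least $V_n$. The maximal discounted return is at most $V_n+\beta^n/(1-\beta)$.

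For (b), apply Lemma 3 to one fork with reward 0. Let the good exit be absorbing with reward 1, and let the bad exit be absorbing with reward 0. From the entrance, the maximal return is $\beta^{n+2}/(1-\beta)$, and the returned policy earns at most three quarters of it. ∎

REMARK. The lower bounds count evaluations of the whole operator. They do not cover Gauss–Seidel sweeps counted as single evaluations, or algorithms that read all transition probabilities directly. We have not determined whether Theorem 3 holds for methods that are randomized and also see the values of all actions.
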